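\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\EW}{\textnormal{\textsf{EW}}}
\newcommand{\MEW}{\textnormal{\textsf{MEW}}}
\newcommand{\EFi}{\textnormal{\textsf{EF1}}}
\newcommand{\RR}{\textnormal{\textsf{RR}}}
\newcommand{\MNW}{\textnormal{\textsf{MNW}}}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{corl}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}

\begin{document}
\title{Exact Egalitarian Prices of Fairness for~Indivisible~Goods}
\author{Claude}
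\date{Autonomous unpublished manuscript}
\titlerunning{Exact Egalitarian Prices of Fairness}
\institute{}
\maketitle

\begin{abstract}
The egalitarian price of a property is the worst-case factor by which imposing that property lowers the best achievable minimum utility. For indivisible goods and $n$ agents with normalized additive utilities, Celine, Dzulfikar and Koswara placed the price of envy-freeness up to one good (EF1) between $n-1$ and $2n-1$, and that of round-robin between $n$ and $2n-1$. We prove that, for every $n\ge2$, these prices are exactly $n-1$ and $n$. Both upper bounds come from polynomial-time transformations of a given allocation that protect each agent individually. In the same model, we show that the price of maximum Nash welfare for two agents is exactly $\lambda^2=1.754\ldots$, where $\lambda$ is the real root of $\lambda^3=\lambda+1$.
\end{abstract}

\section{Introduction}

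When indivisible goods are shared among several agents, one natural aim is to make the poorest agent as well off as possible. Another is to keep the agents from envying each other. The two can conflict. An agent who gains little from each available good needs many goods to reach a reasonable utility, and the others may then strongly prefer her bundle to their own.

The \textit{price of fairness}~\cite{BFT,CKKK} measures such conflicts by comparing the optimal welfare with the best welfare of a fair allocation. Celine, Dzulfikar and Koswara~\cite{CDK} studied this ratio for indivisible goods under egalitarian welfare, that is, the minimum utility. They showed that the prices of envy-freeness up to one good (EF1) and of round-robin grow linearly in the number of agents, with a factor of about two between their lower and upper bounds. They also left a gap for maximum Nash welfare with two agents. This paper closes all three gaps.

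\subsection{Our Results}

We use the model of~\cite{CDK}: there are $n\ge2$ agents with nonnegative additive utilities, and each values the set of all goods at $1$. Given any allocation $(A_1,\dots,A_n)$, we construct in polynomial time
\begin{itemize}
\item a round-robin allocation in which every agent $i$ has utility at least $u_i(A_i)/n$ (Theorem~\ref{thm:RR}), and
\item an EF1 allocation in which every agent $i$ has utility at least $\frac{1}{n-1}\min\{u_i(A_i),\frac12\}$ (Theorem~\ref{thm:EF1}).
\end{itemize}
Together with the lower bounds of~\cite{CDK}, these give egalitarian prices of exactly $n$ and $n-1$. The EF1 bound is our main result. For two agents, we also prove that every allocation of maximum Nash welfare is within a factor $\lambda^2=1.754\ldots$ of the egalitarian optimum (Theorem~\ref{thm:MNW}), which again matches the known lower bound. Table~\ref{tab:summary} compares the old and new bounds.

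\begin{table}[ht]
\caption{Egalitarian prices for normalized additive utilities}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Property & Lower bound~\cite{CDK} & Upper bound~\cite{CDK} & Exact price \\
\hline
EF1 & $n-1$ & $2n-1$ & $n-1$ \\
\hline
Round-robin & $n$ & $2n-1$ & $n$ \\
\hline
Maximum Nash welfare, $n=2$ & $1.754\ldots$ & $2$ & $1.754\ldots$ \\
\hline
\end{tabular}
\end{table}

Since the round-robin guarantee holds agent by agent, it applies to other welfare measures as well. In particular, the price of round-robin is exactly $n$ for every generalized mean with a negative exponent (Corollary~\ref{cor:means}).

\subsection{Related Work}

The price of fairness originates with Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}. For indivisible goods and utilitarian welfare, Bei et al.~\cite{BLMS} showed that round-robin has price $n$ and that EF1 has price $\Omega(\sqrt n)$. Barman et al.~\cite{BBS} proved the matching $O(\sqrt n)$ bound.

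The closest work to ours is~\cite{CDK}. Besides the bounds in Table~\ref{tab:summary}, it shows that balancedness has egalitarian price $n$, and that the price is infinite for maximum utilitarian welfare and, when $n\ge3$, for maximum Nash welfare. To our knowledge, its bound $2n-1$ has not been improved before. Celine and Suksompong~\cite{CS} recently used that bound in their study of envy cycle elimination. For generalized means, Chaudhury et al.~\cite{CGM} combined $O(n)$-approximate welfare with relaxations of envy-freeness up to any good (EFX), and Lim et al.~\cite{LNT} studied the price of EFX when there are few more goods than agents.

Our constructions use several known tools. The round-robin order comes from a variant of Gale's top trading cycles algorithm~\cite{SS}, whose connection with sequential picking is classical~\cite{AS}. The EF1 algorithm uses the envy cycle elimination of Lipton et al.~\cite{LMMS} and, following Biswas and Barman~\cite{BB}, lets the agents pick in a topological order of the envy-graph. Enlarging an unenvied bundle and shifting bundles along an envy path is familiar from work on EFX, such as that of Chaudhury et al.~\cite{CKMS}. Starting from the best good of each agent's reference bundle is an idea already present in~\cite{CDK}. The main new ingredient is a rule that decides when one agent sits out a round, together with its analysis.

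\section{Preliminaries}

An \textbf{instance} $\calI$ has a set $N=\{1,\dots,n\}$ of agents, where $n\ge2$, and a set $M$ of $m$ goods. Agent $i$ has a value $u_i(g)\ge0$ for each good $g$. We write $u_i(S)=\sum_{g\in S}u_i(g)$ and assume $u_i(M)=1$. Statements about running time assume rational values.

Let $\mu_i(S)=\max_{g\in S}u_i(g)$, with $\mu_i(\emptyset)=0$. A good attaining this maximum is a \textbf{favorite} of $i$ in $S$, and to \textbf{pick} from $S$ is to take a favorite. An agent who picks from an empty set receives nothing. In calculations, such a pick has value $0$ to everyone.

A \textbf{partial allocation} $\calB=(B_1,\dots,B_n)$ consists of pairwise disjoint, possibly empty, bundles of goods. The unassigned goods form the \textbf{pool} $P$. If $P=\emptyset$, then $\calB$ is an \textbf{allocation}. Its \textbf{egalitarian welfare} is $\EW(\calB)=\min_i u_i(B_i)$, and $\MEW(\calI)$ denotes the maximum of $\EW$ over all allocations of $\calI$.

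\begin{defn}[Price of fairness]
For a property $Q$ of allocations, let $\MEW_Q(\calI)$ be the maximum of $\EW$ over the allocations of $\calI$ that satisfy $Q$. For fixed $n$, the \textbf{egalitarian price} of $Q$ is
\[
\POF_Q=\sup_{\calI}\frac{\MEW(\calI)}{\MEW_Q(\calI)},
\]
where $\calI$ ranges over instances with $n$ agents. We read $0/0$ as $1$, and $x/0$ as $\infty$ when $x>0$.
\end{defn}

\subsection{Properties}

\begin{defn}[EF1]
A partial allocation $\calB$ is \textbf{envy-free up to one good (EF1)} if $u_i(B_i)\ge u_i(B_j)-\mu_i(B_j)$ for all $i,j\in N$.
\end{defn}

\begin{defn}[RR]
An allocation is \textbf{round-robin (RR)} if it can be obtained by fixing an order of the agents and letting them pick from the pool in this order, cyclically, until no good is left. Ties may be broken in any way.
\end{defn}

Every RR allocation is EF1~\cite{CKMPSW}. It is also \textbf{balanced}, meaning that bundle sizes differ by at most one.

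\begin{defn}[MNW]
An allocation $\calA$ has \textbf{maximum Nash welfare (MNW)} if it maximizes $\prod_i u_i(A_i)$ over all allocations.
\end{defn}

\section{Fairness Properties}

We begin with the known lower bounds, and then match them for RR and for EF1 in turn.

\begin{fact}[\cite{CDK}]\label{fact:lower}
For every $n\ge2$, we have $\POF_\RR\ge n$ and $\POF_\EFi\ge n-1$.
\end{fact}

\subsection{Round-Robin}

\begin{thm}\label{thm:RR}
Given an instance and an allocation $\calA$, one can find in polynomial time an RR allocation $\calB$ with $u_i(B_i)\ge u_i(A_i)/n$ for every agent $i$.
\end{thm}

\begin{proof}
We build the order and the picks of the first round together, in batches. An agent is \emph{waiting} if she has not yet been placed in the order. Between batches, we maintain that $A_i\subseteq P$ for every waiting agent $i$.

If the pool is empty, then all waiting agents have $A_i=\emptyset$. Their guarantee is trivial, and we append them in any order. Otherwise, each waiting agent $i$ names a favorite $f_i$ in $P$ and points to the agent $j$ with $f_i\in A_j$. There are two cases.
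\begin{itemize}
\item Some waiting agent $i$ points to an agent who is not waiting. Then $i$ alone forms the next batch, and she picks $f_i$.
\item Every waiting agent points to a waiting agent. Then the pointers contain a cycle, possibly a loop. Its agents form the next batch, in any order, and each takes the good she named. These goods lie in different bundles of $\calA$, so they are distinct and all the picks are valid.
\end{itemize}
Neither case removes a good of $A_j$ for an agent $j$ who remains waiting, so the invariant holds. After the first round, we continue round-robin in the order constructed. Let $\calB$ be the result.

Fix an agent $i$ who belongs to a batch, and let $h_1=f_i,h_2,\dots,h_k$ be her picks. All of $A_i$ was in the pool when her batch began, so $u_i(h_1)\ge\mu_i(A_i)$. Her batch removes at most one good of $A_i$. Hence the goods of $A_i$ taken up to and including her first turn are together worth at most $u_i(h_1)$ to her.

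After she picks $h_t$, the others take at most $n-1$ goods before she picks again or the process ends. Each of these is worth at most $u_i(h_t)$ to her. Therefore
\[
u_i(A_i)\le u_i(h_1)+\sum_{t=2}^k u_i(h_t)+(n-1)\sum_{t=1}^k u_i(h_t)=n\cdot u_i(B_i).
\]
There are at most $n$ batches, and each is found in polynomial time.
\qed
\end{proof}

Applying the theorem to an allocation of maximum egalitarian welfare, and using Fact~\ref{fact:lower}, gives the exact price.

\begin{corl}
$\POF_\RR=n$ for every $n\ge2$.
\end{corl}

Every RR allocation is a possible output of envy cycle elimination~\cite[Lemma~3.4]{CS}. The upper bound in~\cite{CS} on the egalitarian price of the best such output therefore also drops from $2n-1$ to $n$.

For $p<0$, the \textbf{$p$-mean welfare} of $\calA$ is $W_p(\calA)=\bigl(\frac1n\sum_i u_i(A_i)^p\bigr)^{1/p}$, taken to be $0$ if some utility is $0$. Prices with respect to $W_p$ are defined by putting $W_p$ in place of $\EW$.

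\begin{corl}\label{cor:means}
For every $p<0$ and $n\ge2$, the prices of RR and of balancedness with respect to $W_p$ both equal $n$.
\end{corl}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:RR}, because $W_p$ is nondecreasing and homogeneous of degree one in the utilities.

For the lower bound we use the instance of~\cite{CDK}. Fix $m\ge n$ and a small $\eps>0$. Each of the goods $2,\dots,m$ is worth $0$ to agent $1$, $\eps$ to agents $2,\dots,n-1$, and $\eps^2$ to agent $n$. Good $1$ carries the rest of each agent's value. An allocation has positive welfare exactly when agent $1$ receives good $1$ and every other agent receives some good. If agent $n$ receives $k$ goods in such an allocation, then $W_p/\eps^2\to n^{-1/p}k$ as $\eps\to0$. We can have $k=m-n+1$, whereas balancedness forces $k\le\lceil m/n\rceil$. Both prices are thus at least $(m-n+1)/\lceil m/n\rceil$, which tends to $n$ as $m\to\infty$.
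\qed
\end{proof}

\subsection{Envy-Freeness up to One Good}

Theorem~\ref{thm:RR} already gives $\POF_\EFi\le n$, and its proof does not use normalization. Any further improvement must use it. Indeed, suppose agent $n$ values every good at $1/m$ and the others value every good at $1$. Then all EF1 allocations are balanced, and the welfare ratio tends to $n$ as $m\to\infty$. With normalized utilities, we obtain the following.

\begin{thm}\label{thm:EF1}
Given an instance and an allocation $\calA$, one can find in polynomial time an EF1 allocation $\calB$ such that, for every agent $i$,
\[
u_i(B_i)\ge\frac{\min\{u_i(A_i),\,1/2\}}{n-1}.
\]
\end{thm}

Some truncation of $u_i(A_i)$ is necessary here. If $n$ goods are each worth $1/n$ to everyone and $\calA$ gives them all to one agent, then EF1 reduces her utility from $1$ to $1/n$.

The proof needs some terminology, an algorithm, and four lemmas.

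\begin{defn}[Envy-graph and content agents]
The \textbf{envy-graph} of a partial allocation $\calB$ has vertex set $N$ and an edge $i\to j$ if $u_i(B_j)>u_i(B_i)$. An agent is \textbf{unenvied} if she has no incoming edge. An agent $i$ is \textbf{content} if she has no outgoing edge and $u_i(B_i)\ge\mu_i(P)$.
\end{defn}

\begin{fact}[\cite{LMMS}]\label{fact:cycles}
The bundles of any partial allocation can be permuted among the agents, in polynomial time, so that the envy-graph becomes acyclic and no agent's utility decreases.
\end{fact}

We assume $n\ge3$ for now, and treat two agents separately in the proof of the theorem. Put $d=n-1$, and let $\tau_i=\min\{u_i(A_i),1/2\}/d$ be the \emph{target} of agent $i$. We will use only the two inequalities
\begin{equation}\label{eq:targets}
d\tau_i\le u_i(A_i)\qquad\text{and}\qquad 2d\tau_i\le1 .
\end{equation}

We may assume that some agent $z$ satisfies $\mu_z(A_z)=\mu_z(M)$. To arrange this, let each agent name a favorite in $M$ and point to its owner in $\calA$, and take a cycle of pointers. If it is a loop, there is nothing to do. Otherwise, give each agent on the cycle the good she named. Each of them gives up one good and receives a favorite, so no utility decreases. We keep the original targets, and \eqref{eq:targets} remains true. From now on $\calA$ is fixed.

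The algorithm works in rounds and tries to remove at most $d$ goods of each $A_i$ per round, by sometimes leaving out one agent. When this succeeds for agent $i$, the first inequality in \eqref{eq:targets} will show that she reaches her target. In the one situation where it can fail, we will use the second inequality.

\paragraph{The algorithm.}
Initially, each agent $i$ picks one good from $A_i$, which forms her bundle $B_i$. While the pool $P$ is nonempty, perform a round consisting of Step~1 followed by exactly one of Steps~2 and~3.
\begin{enumerate}
\item Make the envy-graph acyclic using Fact~\ref{fact:cycles}. Choose a content agent $x$, called the \emph{anchor} of the round. If Step~3 has not yet been executed, choose $x=z$. By following edges backward from $x$, find a path
\[
s=i_0\to i_1\to\dots\to i_k=x
\]
that starts at an unenvied agent $s$. We allow $k=0$.

\item \emph{Transfer round.} Suppose that
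\begin{equation}\label{eq:transfer}
u_x(B_x)<\tau_x\le u_x(B_s)+\mu_x(A_x\cap P).
\end{equation}
Let $g$ be a favorite of $x$ in $A_x\cap P$. Simultaneously give $B_s\cup\{g\}$ to $x$, and give $B_{i_{t+1}}$ to $i_t$ for $0\le t<k$, in place of their old bundles.

\item \emph{Picking round.} If \eqref{eq:transfer} fails, order the agents so that every edge of the envy-graph points forward and $x$ is last. In this order, each of the first $d$ agents picks a good from $P$ and adds it to her bundle. If at least one of these goods belongs to $A_x$, then $x$ does the same. Otherwise, $x$ sits out.
\end{enumerate}

\begin{lem}\label{lem:defined}
The algorithm is well defined and ends after at most $m$ rounds. No step decreases any agent's utility.
\end{lem}

\begin{proof}
First suppose that a content anchor $x$ has been chosen. Since $u_x(B_s)\le u_x(B_x)$, condition \eqref{eq:transfer} implies $A_x\cap P\ne\emptyset$, so the good $g$ in Step~2 exists. In that step, the utility of $x$ rises to at least $\tau_x$, and every other agent on the path receives a bundle she envied. The order in Step~3 exists because the graph is acyclic and $x$ has no outgoing edge. Thus no step decreases a utility, and each round removes at least one good from the pool.

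It remains to show that the anchor can be chosen. Agent $z$ is content initially, since she holds a favorite in $M$ and all bundles have size at most one. The permutation in Step~1 keeps her content. So does a transfer round anchored by her, because her utility increases and the only enlarged bundle is hers. Hence $z$ is a valid anchor up to and including the first picking round.

After that round, every agent $i$ satisfies $u_i(B_i)\ge\mu_i(P)$: this was already true of $z$, and all the others have just picked from the pool. The inequality persists, as utilities do not decrease and the pool only shrinks. From then on, any agent without an outgoing edge is content, and an acyclic graph has such an agent.
\qed
\end{proof}

For the analysis, a bundle keeps its identity when it grows or changes hands, so the same $n$ bundles exist throughout. At any time, the \emph{envy} of agent $i$ for a bundle $C$ is
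\[
e_i(C)=u_i(C)-u_i(B_i),
\]
which may be negative. In this notation, EF1 says that $e_i(C)\le\mu_i(C)$ for all $i$ and $C$.

\begin{lem}\label{lem:envy}
The output of the algorithm is EF1. Moreover, if $e_i(C)\le c$ and $\mu_i(P)\le c$ at the end of some round, then $e_i(C)\le c$ in the output.
\end{lem}

\begin{proof}
We claim that in each step, for every agent $i$ and bundle $C$, either
\begin{enumerate}
\item[(a)] $e_i(C)$ does not increase, or
\item[(b)] $C$ gains a good $g$ from the pool, and $e_i(C)\le u_i(g)$ after the step.
\end{enumerate}
A bundle gains at most one good in a step, and the utility of $i$ does not decrease. So (a) holds if $C$ gains nothing, and (b) holds if $C$ gains a good and $e_i(C)\le0$ before the step. Suppose that $C$ gains $g$ and $e_i(C)>0$ before the step. This cannot be Step~2, which enlarges only an unenvied bundle. In Step~3, agent $i$ is not the anchor and precedes the holder of $C$. She therefore picks a good worth at least $u_i(g)$, and (a) holds.

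The initial partial allocation is EF1, and both (a) and (b) preserve $e_i(C)\le\mu_i(C)$. Both also preserve $e_i(C)\le c$ once every good in the pool is worth at most $c$ to agent $i$.
\qed
\end{proof}

Call a picking round \emph{critical for $i$} if $i$ is its anchor and each of the other $d$ agents takes a good of $A_i$ in it.

\begin{lem}\label{lem:noncritical}
If no round is critical for $i$, then her final utility is at least $\tau_i$.
\end{lem}

\begin{proof}
If $i$ anchors a transfer round, she reaches her target in that round. Assume that she does not. Then no transfer round removes a good of $A_i$ from the pool.

Consider a picking round that removes at least one good of $A_i$. We claim that $i$ picks in this round, that at most $d-1$ goods of $A_i$ are removed in it before her pick, and that at most $d$ goods of $A_i$ are removed in it altogether.
\begin{itemize}
\item Suppose the anchor is $x\ne i$. Then $i$ is among the first $d$ agents, which gives the first two assertions. If $x$ sits out, at most $d$ goods are taken. If $x$ picks, at most $d+1$ goods are taken, and one of them lies in $A_x$ and hence outside $A_i$.
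\item Suppose $i$ is the anchor. The others take at least one good of $A_i$, since otherwise she would sit out and no good of $A_i$ would be removed. So she picks. As the round is not critical, the others take at most $d-1$ goods of $A_i$, and she takes at most one more.
\end{itemize}

Let $v_1\ge v_2\ge\cdots$ be her values for the goods of $A_i$, followed by zeros. Her initial utility is $v_1$. Let $K$ be the number of rounds that remove a good of $A_i$. The pool is eventually empty, so $|A_i|\le1+Kd\le(K+1)d$. When she picks in the $t$-th of these rounds, at most
\[
1+(t-1)d+(d-1)=td
\]
goods of $A_i$ have left the pool. This pick therefore raises her utility by at least $v_{td+1}$. Her utility never decreases, so it ends at no less than
\begin{equation*}
\sum_{t=0}^{K}v_{td+1}\ \ge\ \frac1d\sum_{j=1}^{(K+1)d}v_j\ =\ \frac{u_i(A_i)}{d}\ \ge\ \tau_i.
\tag*{\qed}
\end{equation*}
\end{proof}

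\begin{lem}\label{lem:critical}
If some round is critical for $i$, then her final utility is at least $\tau_i$.
\end{lem}

\begin{proof}
Write $\tau=\tau_i$, and suppose that her final utility $U$ is less than $\tau$. Fix a round that is critical for $i$. Let $B_1,\dots,B_n$ and $P$ denote the bundles and the pool just before its Step~3, and put $b=u_i(B_i)$. For $j\ne i$, let $g_j\in A_i\cap P$ be the good that $j$ takes. Since $i$ is content,
\begin{equation}\label{eq:content}
u_i(B_j)\le b\quad\text{and}\quad u_i(g_j)\le b\qquad\text{for all }j\ne i.
\end{equation}
Agent $i$ also picks in this round. Let $h\ge0$ be her value for that pick. We have $h\le b$ because she is content, and $b+h\le U<\tau$. Hence
\begin{equation}\label{eq:h}
h\le\min\{b,\ \tau-b\}.
\end{equation}
Every good left in the pool after the round is worth at most $h$ to her.

Condition \eqref{eq:transfer} failed although $b<\tau$, so $u_i(B_s)+\mu_i(A_i\cap P)<\tau$. It follows that some agent $j^*\ne i$ satisfies
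\begin{equation}\label{eq:light}
u_i(B_{j^*})+u_i(g_{j^*})<\tau.
\end{equation}
Indeed, if $s\ne i$, take $j^*=s$. If $s=i$, then any $j^*\ne i$ works, because $u_i(B_{j^*})\le u_i(B_s)$.

At the end of the round, her utility is at least $b$, and her envy is
\begin{itemize}
\item at most $h$ for the bundle she holds, for which it is zero;
\item at most $\tau-b$ for the bundle held by $j^*$, by \eqref{eq:light};
\item at most $b$ for each of the other $d-1$ bundles, by \eqref{eq:content}.
\end{itemize}
By \eqref{eq:h}, each of these $n$ bounds is at least $h$. By Lemma~\ref{lem:envy}, they all remain valid in the output.

In the output she holds one of the $n$ bundles, and her envy for it is zero. When summing her envy over all bundles, we may therefore omit one of the bounds, and the omitted bound is at least $h$. Using $d\ge2$ and $b<\tau$, we obtain
\[
\sum_C e_i(C)\le(\tau-b)+(d-1)b=\tau+(d-2)b\le(d-1)\tau.
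\]
The final bundles partition $M$, so
\[
1=u_i(M)=nU+\sum_C e_i(C)<(d+1)\tau+(d-1)\tau=2d\tau.
\]
This contradicts \eqref{eq:targets}.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:EF1}]
For $n\ge3$, run the algorithm. It has at most $m$ rounds by Lemma~\ref{lem:defined}, and each takes polynomial time. Its output is EF1 by Lemma~\ref{lem:envy}, and every agent reaches her target by Lemmas~\ref{lem:noncritical} and~\ref{lem:critical}.

For $n=2$, a standard cut-and-choose argument suffices; compare~\cite{BLMS,PR}. If $\calA$ is EF1, return it. Otherwise, by symmetry, suppose that the EF1 condition fails for agent $1$. Start with $(X,Y)=(A_1,A_2)$. While $u_1(X)<u_1(Y)-\mu_1(Y)$, move a favorite of agent $1$ from $Y$ to $X$. This makes at least one and at most $m$ moves. If $g$ is the last good moved, then at the end
\[
u_1(X)\ge u_1(Y)-\mu_1(Y)\qquad\text{and}\qquad u_1(Y)>u_1(X\setminus\{g\})\ge u_1(A_1).
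\]
Thus, whichever of $X$ and $Y$ agent $1$ receives, she satisfies the EF1 condition and has utility at least $u_1(A_1)$. Let agent $2$ choose the part she prefers. She then has no envy and has utility at least $1/2$.
\qed
\end{proof}

\begin{corl}
$\POF_\EFi=n-1$ for every $n\ge2$.
\end{corl}

\begin{proof}
Let $\calA$ attain $w=\MEW(\calI)$. If $w\ge1/2$, then every agent values her bundle at least as much as all the other goods together, so $\calA$ itself is EF1. If $w<1/2$, Theorem~\ref{thm:EF1} gives an EF1 allocation with egalitarian welfare at least $w/(n-1)$. Fact~\ref{fact:lower} supplies the lower bound.
\qed
\end{proof}

\section{Welfare Maximizers}

Among the welfare maximizers considered in~\cite{CDK}, the only case left undetermined is MNW with two agents. Let $\lambda=1.324\ldots$ be the real root of $\lambda^3=\lambda+1$.

\begin{fact}[\cite{CDK}]\label{fact:MNW}
For $n=2$, we have $\POF_\MNW\ge\lambda^2$.
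\end{fact}

The upper bound of $2$ in~\cite{CDK} compares the Nash welfare of an MNW allocation with that of an egalitarian optimum. We keep this comparison and add two more, obtained by splitting the richer agent's bundle according to the egalitarian optimum.

\begin{thm}\label{thm:MNW}
In an instance $\calI$ with two agents, every MNW allocation $\calA$ satisfies $\EW(\calA)\ge\MEW(\calI)/\lambda^2$.
\end{thm}

\begin{proof}
Let $(E_1,E_2)$ attain $w=\MEW(\calI)$. We may assume $w>0$. Put $x=u_1(A_1)$ and $y=u_2(A_2)$, naming the agents so that $x\ge y$. Since $\calA$ is MNW,
\begin{equation}\label{eq:nash}
xy\ge u_1(E_1)\,u_2(E_2)\ge w^2,
\end{equation}
and in particular $y>0$. Let $r=w/y$. We must show $r\le\lambda^2$, so assume $r>1$.

Split $A_1$ into $S=A_1\cap E_1$ and $T=A_1\cap E_2$. Write $u_2(S)=\alpha y$ and $u_2(T)=\beta y$, so that $(1+\alpha+\beta)y=1$. From $E_2\subseteq T\cup A_2$ we get $w\le(\beta+1)y$, that is,
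\begin{equation}\label{eq:betalow}
\beta\ge r-1>0.
\end{equation}

Moving $T$ to agent $2$ cannot increase the Nash welfare, and neither can moving $S$. These two comparisons give
\begin{equation}\label{eq:moves}
u_1(S)\le\frac{x}{1+\beta}\qquad\text{and}\qquad u_1(T)\le\frac{x}{1+\alpha}.
\end{equation}
Adding them yields $1\le\frac1{1+\alpha}+\frac1{1+\beta}$, which is equivalent to $\alpha\beta\le1$. Hence
\begin{equation}\label{eq:y}
\frac1y\le1+\beta+\frac1\beta=\frac{1+\beta+\beta^2}{\beta}.
\end{equation}

Next we bound $\beta$ from above. We have $u_1(E_1)\ge w$ and $u_2(E_2)\ge\beta y$, so \eqref{eq:nash} gives $x\ge w\beta$. By \eqref{eq:moves},
\[
u_1(T)=x-u_1(S)\ge\frac{x\beta}{1+\beta}\ge\frac{w\beta^2}{1+\beta}.
\]
Since $T$ and $E_1$ are disjoint,
\[
1\ge u_1(E_1)+u_1(T)\ge w\cdot\frac{1+\beta+\beta^2}{1+\beta}.
\]
Together with \eqref{eq:y}, this gives $r=w/y\le(1+\beta)/\beta$, or $\beta\le1/(r-1)$.

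In view of \eqref{eq:betalow}, we now have $r-1\le\beta\le1/(r-1)$. The convex function $t\mapsto t+1/t$ takes the same value at both ends of this interval, so $\beta+1/\beta\le r-1+1/(r-1)$. Using \eqref{eq:nash}, $x\le1$ and \eqref{eq:y}, we find
\[
r^2=\frac{w^2}{y^2}\le\frac1y\le r+\frac1{r-1}.
\]
Thus $r(r-1)^2\le1$, and taking square roots gives $(\sqrt r)^3-\sqrt r\le1$. The function $t\mapsto t^3-t$ is increasing for $t\ge1$ and equals $1$ at $\lambda$. Hence $r\le\lambda^2$.
\qed
\end{proof}

Fact~\ref{fact:MNW} shows that this constant cannot be improved.

\begin{corl}
For $n=2$, we have $\POF_\MNW=\lambda^2=1.754\ldots$.
\end{corl}

\section{Conclusion}

For normalized additive utilities, EF1 has egalitarian price $n-1$, round-robin has price $n$, and maximum Nash welfare with two agents has price $\lambda^2$. Every egalitarian price studied in~\cite{CDK} is now known exactly, and in each of the three open cases the lower bound given there is the true value.

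One remaining question is the exact price of EF1 for $p$-mean welfare with finite $p<0$. Theorem~\ref{thm:RR} bounds it by $n$, but the truncation at $1/2$ prevents Theorem~\ref{thm:EF1} from giving $n-1$ directly. It would also be interesting to find, for $n\ge3$, the largest truncation level at which Theorem~\ref{thm:EF1} remains true. The example following that theorem shows that this level is at most $1-1/n$.

\begin{thebibliography}{99}

\bibitem{AS}
Abdulkadiro\u{g}lu, A., S\"onmez, T.: Random serial dictatorship and the core from random endowments in house allocation problems. Econometrica \textbf{66}(3), 689--701 (1998)

\bibitem{BBS}
Barman, S., Bhaskar, U., Shah, N.: Optimal bounds on the price of fairness for indivisible goods. In: WINE (2020). arXiv:2007.06242

\bibitem{BLMS}
Bei, X., Lu, X., Manurangsi, P., Suksompong, W.: The price of fairness for indivisible goods. In: IJCAI, pp. 81--87 (2019). arXiv:1905.04910

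\bibitem{BFT}
Bertsimas, D., Farias, V.F., Trichakis, N.: The price of fairness. Operations Research \textbf{59}(1), 17--31 (2011)

\bibitem{BB}
Biswas, A., Barman, S.: Fair division under cardinality constraints. In: IJCAI (2018). arXiv:1804.09521

\bibitem{CKKK}
Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M.: The efficiency of fair division. Theory of Computing Systems \textbf{50}(4), 589--610 (2012)

\bibitem{CKMPSW}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. ACM Transactions on Economics and Computation \textbf{7}(3) (2019)

\bibitem{CDK}
Celine, K.F., Dzulfikar, M.A., Koswara, I.A.: Egalitarian price of fairness for indivisible goods. In: PRICAI (2023). Full version: arXiv:2402.16145

\bibitem{CS}
Celine, K.F., Suksompong, W.: Optimizing the envy cycle elimination algorithm. arXiv:2606.02233 (2026)

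\bibitem{CGM}
Chaudhury, B.R., Garg, J., Mehta, R.: Fair and efficient allocations under subadditive valuations. In: AAAI (2021). arXiv:2005.06511

\bibitem{CKMS}
Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity guarantees almost envy-freeness. SIAM Journal on Computing \textbf{50}(4), 1336--1358 (2021)

\bibitem{LNT}
Lim, E., Neoh, T.Y., Teh, N.: The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849 (2026)

\bibitem{LMMS}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: EC, pp. 125--131 (2004)

\bibitem{PR}
Plaut, B., Roughgarden, T.: Almost envy-freeness with general valuations. SIAM Journal on Discrete Mathematics \textbf{34}(2), 1039--1068 (2020)

\bibitem{SS}
Shapley, L., Scarf, H.: On cores and indivisibility. Journal of Mathematical Economics \textbf{1}(1), 23--37 (1974)

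\end{thebibliography}
\end{document}
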